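# The Price of Thinning MCMC Output Online

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernelized Stein discrepancy (KSD) can be used to debias and compress MCMC output, but the strongest guarantees require storing the whole chain. Hawkins, Koppel and Zhang proposed thinning during sampling instead. We determine what this costs, relative to the best offline reweighting of $n$ draws. On any regenerative chain, however biased, a greedy one-pass rule that reads $O(Tn)$ draws matches the offline squared KSD up to $O(T^{-3})$. This rate is optimal up to a logarithmic factor in $T$, even for algorithms with nearly linear memory. In fixed dimension, polylogarithmic memory and a polylogarithmic factor more draws give $1+o(1)$ times the offline KSD, up to a polynomially small error. For arbitrary streams the loss is exactly a square root. With the inverse multiquadric kernel and an analytic score, subpolynomial memory attains $\sqrt\Delta$ whenever offline reweighting attains $\Delta$, and no larger exponent is possible.

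## 1 Introduction

An MCMC run produces many correlated draws, often biased by burn-in, tempering or discretization. Each retained draw may later cost a simulation or a network evaluation. KSD post-processing addresses both problems by selecting and weighting the draws that best represent the target. Its natural benchmark is $\mathrm{OPT}_n$, the smallest KSD of any probability vector on $n$ draws.

An online method must discard a draw before seeing the draws it might be combined with. We ask how close such a method can come to $\mathrm{OPT}_n$, and with how much memory.

### 1.1 Related Work

Stein importance sampling (Liu and Lee, 2017) attains $\mathrm{OPT}_n$. Stein thinning (Riabiz et al., 2022) returns $m$ points whose squared KSD is within $O(\log m/m)$ of $\mathrm{OPT}_n^2$. Li, Dwivedi and Mackey (2024) obtain much smaller summaries with KSD at most $\mathrm{OPT}_n+\tilde O(n^{-1/2})$. All three are offline. Streaming kernel thinning (Shetty et al., 2022) approximates its input and so inherits its bias.

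The closest online methods are Stein Point MCMC (Chen et al., 2019) and KSDT (Hawkins, Koppel and Zhang, 2022). The latter introduced budgeted removal of past samples. Its guarantee after $n$ steps is $\mathbb E\,\mathrm{KSD}^2=O(n\log n/f(n)^2)$ for an unbiased sampler, where $f$ is a *lower* bound on the dictionary size. It gives no sublinear memory bound and no comparison with offline thinning.

Several of our tools come from elsewhere.

- The weight update is the minimum-norm-point problem of Wolfe (1976). The observation that every suboptimal solution is violated by a member of an optimal basis is Clarkson's (1995).
- Streaming algorithms based on that observation revisit the same data (Assadi et al., 2019; Çekirge et al., 2025). We see each draw once, and replace repeated passes by a soft local time coupling (Popov and Teixeira, 2015).
- Our cubic rate has the same exponent as the $\epsilon^{-2/3}$ query complexities of Carmon et al. (2021) and Karmarkar et al. (2026). Our lower bound also uses a chain construction, but it restricts only memory and holds for i.i.d. draws. Its information argument follows the needle problem (Andoni et al., 2008).
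- The square-root law uses the link between positive quadrature and sampling inequalities (Mhaskar et al., 2001).

### 1.2 Contributions

| Method | Online | Draws | Stored points | Guarantee |
|---|---|---|---|---|
| Riabiz et al. | ✗ | $n$ | $n$ | $\mathrm{KSD}^2\le \mathrm{OPT}_n^2+\tilde O(1/m)$ |
| Li et al. | ✗ | $n$ | $n$ | $\mathrm{KSD}\le\mathrm{OPT}_n+\tilde O(n^{-1/2})$ |
| Corollary 1 | ✓ | $O(m^{1/3}n)$ | $\tilde O(m)$ | $\mathrm{KSD}^2\le \mathrm{OPT}_n^2+O(1/m)$ |
| Corollary 2 | ✓ | $\tilde O(n)$ | $\mathrm{polylog}\,n$ | $\mathrm{KSD}\le(1+o(1))\mathrm{OPT}_n+n^{-A}$ |

*Table 1: Guarantees for biased streams, with kernel magnitudes suppressed. The constant $A$ is arbitrary.*

- **C1.** We give one-pass algorithms that match the offline optimum for each individual sampler, with no assumption on its bias (Theorems 1 and 2).
- **C2.** We prove that the sampling overhead in Theorem 1 is optimal up to a logarithm (Theorem 3).
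- **C3.** We find the exact accuracy exponent for arbitrary streams, and the full memory/accuracy tradeoff in one dimension (Theorem 4).

## 2 Online KSD Thinning

We observe a stream $\mathbf S=(x_t)_{t\ge1}$ in $\mathbb R^d$ and can evaluate the score $s=\nabla\log p$ of the target. The output is a probability measure $q_{\mathbf D}$ on a dictionary $\mathbf D\subset\mathbf S$. Unlike KSDT, we allow unequal weights.

### 2.1 Kernelized Stein Discrepancy

Let $k$ be a base kernel, such as the RBF kernel or the IMQ kernel $(1+\|x-y\|^2)^{-1/2}$. Let $\mathcal H$ be the $d$-fold product of its RKHS, and put
$$\varphi(x)=s(x)k(x,\cdot)+\nabla_xk(x,\cdot),\qquad k_0(x,y)=\langle\varphi(x),\varphi(y)\rangle .$$
Then $\langle u,\varphi(x)\rangle=\mathcal Tu(x)$, where $\mathcal Tu=\operatorname{div}u+s\cdot u$, and
$$\mathrm{KSD}(q)=\Big\|\int\varphi\,dq\Big\|=\sup_{\|u\|\le1}\int\mathcal Tu\,dq .$$
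For a finite set $\mathbf A$, let $\mu_{\mathbf A}$ be the point of least norm in $\operatorname{conv}\varphi(\mathbf A)$. Define
$$K(\mathbf A)=\|\mu_{\mathbf A}\|^2,\qquad g_{\mathbf A}(x)=K(\mathbf A)-\langle\mu_{\mathbf A},\varphi(x)\rangle .$$
Thus $K(\mathbf A)$ is the best squared KSD on $\mathbf A$. The *gain* $g_{\mathbf A}(x)$ is positive exactly when adding $x$ would improve it.

### 2.2 Online Thinning: Outer Loop

We maintain an archive $\mathbf A$, a test set $U\subset\mathbb R^d$, and a buffer of the last $b$ draws. For independent draws, $b=1$.

> **Algorithm 1.** Call $x_t$ a *trigger* if $t=1$, if $t$ is a scheduled update time, or if $x_t\in U$.
> 1. At a trigger, archive the last $b$ draws. Then call an inner loop, which returns a measure $q_{\mathbf D}$ on $\mathbf A$ and a new test set disjoint from $\mathbf A$.
> 2. Otherwise, archive $x_t$ only if one of the previous $b-1$ draws was a trigger.

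The test set changes only at triggers and never contains an archived point.

### 2.3 Online Thinning: Inner Loop

> **Algorithm 2 (greedy, budget $\epsilon\ge0$).** Return the KSD-optimal weights on $\mathbf A$ and $U=\{x:g_{\mathbf A}(x)>\epsilon\}$.

A point whose weight falls to zero leaves the dictionary but stays in the archive. The analysis depends on this.

The second inner loop uses an orthogonal projection $\psi(x)\in\mathbb R^r$ of $\varphi(x)$, a bound $\kappa$ on $\|\varphi\|$, and tolerances $\theta\in(0,1]$ and $\eta\in(0,\kappa]$. It keeps a level $\gamma$, initially $\kappa$, and an ellipsoid, initially the unit ball.

> **Algorithm 3 (low rank).**
> 1. Compute $\rho=\operatorname{dist}(0,\operatorname{conv}\psi(\mathbf A))$ and a measure $q_{\mathbf D}$ on at most $r+1$ points attaining it.
> 2. While $(1+\theta)\gamma>\rho$ and $\gamma\ge\eta$, divide $\gamma$ by $1+\theta$ and reset the ellipsoid. If $\gamma<\eta$, stop sampling.
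> 3. Apply ellipsoid cuts until the center $y$ lies in $\mathcal C=\{y:\|y\|\le1,\ \langle y,\psi(x)\rangle\ge\gamma\ \ \forall x\in\mathbf A\}$. Return $U=\{x:\langle y,\psi(x)\rangle<\gamma\}$.

### 2.4 Sample Stream Requirement

**Definition 1.** A stream is **regenerative** if it is a concatenation of independent, nonempty, finite tours $Z_0,Z_1,\dots$, where $Z_1,Z_2,\dots$ are identically distributed and the tour lengths have an exponential moment.

This covers i.i.d. draws. It also covers Markov chains started at a point and satisfying a geometric drift condition with a one-step minorization (Mykland et al., 1995; Hobert et al., 2002). The stationary law need not be the target, and the algorithms do not observe the tour boundaries.

## 3 Convergence

We first treat regenerative streams and then arbitrary ones. Proofs are in the appendices.

### 3.1 Preliminaries

Fix a set $\mathcal X$ on which $k_0(x,x)\le\kappa^2$, and an integer $n\ge b$. For a run of at most $t\ge n$ draws, set
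$$\delta=(t+1)\max_j\Pr(|Z_j|>b)+2\Pr(x_i\notin\mathcal X\text{ for some }i\le t)+5te^{-cn}.$$
Here $c>0$ depends only on the tour-length law. The first term is small once $b$ is a large multiple of $\log t$.

Let $\mathrm{OPT}_{n,m}$ be the smallest KSD of a probability vector on at most $m$ of the first $n$ draws, so that $\mathrm{OPT}_n=\mathrm{OPT}_{n,n}$.

**Definition 2.** A guarantee holds **in law** if $\mathbf S$ can be coupled with a stream $\mathbf S'$ of the same distribution so that it holds with probability at least $1-\delta$. The algorithm runs on $\mathbf S$ and $\mathrm{OPT}$ is computed on $\mathbf S'$.

Such a guarantee transfers every probabilistic bound on the offline optimum to the online algorithm.

**Definition 3.** An **$M$-bit algorithm** carries at most $M$ bits from one draw to the next. It has free access to the target, the time index, a random seed and unlimited computation. Its output is computed from its final state, and is *valid* if it is supported on the draws it has read.

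### 3.2 Results

**Theorem 1 (Constant Budget).** *Run Algorithms 1 and 2 on a regenerative stream. For every integer $T\ge1$, after $t=4Tn$ draws the following holds in law:*
$$\mathrm{KSD}(q_{\mathbf D})^2\le2\epsilon+\min\Big\{\mathrm{OPT}_n^2+\kappa^2(9/T)^3,\ \ \mathrm{OPT}_{n,T}^2\Big\},$$
*and there are at most $1+4\kappa^4/\epsilon^2$ triggers.*

The algorithm does not know $n$ or $T$. Each trigger archives fewer than $2b$ points. A decaying budget reduces the memory further.

**Corollary 1 (Decaying Budget).** *Let $m=8^J$. Run stages $j=1,\dots,J$ of $21\cdot2^jn$ draws, each starting with a scheduled update and using the budget $\epsilon_j=\kappa^28^{-j}/4$. Stop sampling if stage $j$ has $512\cdot8^j$ further triggers. This reads at most $t=42m^{1/3}n$ draws. In law, it stores $O(bm)$ points and*
$$\mathrm{KSD}(q_{\mathbf D})^2\le\mathrm{OPT}_n^2+\kappa^2/m .$$

Drawing $m$ equally weighted points from $q_{\mathbf D}$ adds at most $\kappa^2/m$ to the expected squared KSD. This recovers the guarantee of offline Stein thinning.

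**Theorem 2 (Low Rank).** *Suppose $r\ge2$ and $\|\varphi-\psi\|\le\eta$ on $\mathcal X$. Run Algorithms 1 and 3 on a regenerative stream for up to $t=4(r+1)n$ draws. In law, they store $O(br^2\theta^{-1}\log^2\frac{2\kappa}{\theta\eta})$ points and*
$$\mathrm{KSD}(q_{\mathbf D})\le(1+\theta)^2\,\mathrm{OPT}_n+5\eta .$$

**Corollary 2 (Fixed Dimension).** *Fix $d$ and $A>0$, and use the IMQ or RBF kernel. Suppose the score grows at most polynomially, the stream is regenerative, and $\sup_t\mathbb Ee^{a\|x_t\|}<\infty$ for some $a>0$. Then one pass over $O(n\log^{2d}n)$ draws, storing $\mathrm{polylog}\,n$ points, gives*
$$\mathrm{KSD}(q_{\mathbf D})\le(1+o(1))\,\mathrm{OPT}_n+n^{-A}$$
*in law, with $\delta\to0$.*

In high dimension, the extra draws cannot be avoided.

**Theorem 3 (Optimal Overhead).** *Let $m\ge12$, $n\ge m^9$ and $\zeta>0$, and use the IMQ or RBF kernel. There are an isotropic Gaussian target in dimension $O(m^4\log n)$ and a ball $\mathcal X$, with bound $\kappa$, that have the following property. For every $(n/m^8)$-bit algorithm reading*
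$$t\le\frac{mn}{400\log(20(m+1))}$$
*draws, there is an i.i.d. stream in $\mathcal X$ such that*

1. *with probability at least $0.95$, $\mathrm{OPT}_{n,m+1}^2\le\zeta\kappa^2$;*
2. *with probability at least $0.9$, the output is invalid or has $\mathrm{KSD}^2\ge\kappa^2/(60m^3)$.*

Both terms in the minimum of Theorem 1 are therefore optimal, up to replacing $T$ by $O(T\log T)$.

Finally we drop all probabilistic assumptions, as is appropriate for a chain that has not mixed. We compare with the optimum $\mathrm{OPT}$ of the very stream that was read.

**Theorem 4 (Square-Root Law).** *Fix $d$ and $A\ge2$, use the IMQ kernel, and let $\Delta\to0$. Put $L=\log(1/\Delta)$. Call a finite stream admissible if it lies in the ball of radius $A\sqrt L$ and has $\mathrm{OPT}\le\Delta$.*

*(a) Suppose $s$ extends holomorphically, with bounded Jacobian, to $\{\|\operatorname{Im}z\|<a\}$ for some $a>1/2$. Keep the first draw in each cell of a grid of diameter $e^{-L^{7/8}}$, and optimize the weights. This stores $\Delta^{-o(1)}$ points and gives*
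$$\mathrm{KSD}\le\sqrt\Delta$$
*on every admissible stream. If $d=1$ and $\alpha>0$, keeping the two extreme draws in each cell of width $\Delta^\alpha$ gives $\mathrm{KSD}\le\Delta+\Delta^{1/2+2\alpha-o(1)}$.*

*(b) Let the target be $N(0,I_d)$, and fix $\alpha\in[0,1/4]$ and $\gamma>1/2+2\alpha$. No $\Delta^{-\alpha-o(1)}$-bit algorithm can, with probability $2/3$ on every stream, return a valid output that has $\mathrm{KSD}\le\Delta^\gamma$ whenever the stream is admissible.*

Gaussian targets satisfy (a). The optimal exponent is thus $1/2$ at subpolynomial memory in every dimension. On the line it is $\min\{1,1/2+2\alpha\}$ at memory $\Delta^{-\alpha-o(1)}$.

## 4 Conclusion

On a regenerative chain, online thinning can match offline reweighting by reading more draws, and the required number is determined up to a logarithm. On an arbitrary stream it loses exactly a square root. Two questions remain open: the logarithmic gap between Theorems 1 and 3, and the exponent in Theorem 4 for less regular scores.

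## A Convergence Results

We construct an offline sample none of whose points can spend much time in the test set. The upper bounds then follow deterministically.

Let $\nu$ be the law of $Z_1$ and put $\lambda=2n/\mathbb E|Z_1|$. For the analysis, let $Z_0$ arrive at time $0$. Let $Z_1,Z_2,\dots$ arrive at the times $\sigma_1,\sigma_2,\dots$ of an independent Poisson process of rate $\lambda$. In this appendix $s$ denotes time, and we write

- $N_s$ for the number of draws that have arrived by time $s$;
- $U_s$ for the test set after those draws are processed;
- $\sigma^*$ for the arrival time of the first tour that is not read completely.

**Lemma 1 (Coupling).** *For either inner loop there is a copy $\mathbf S'$ of $\mathbf S$ such that, with probability at least $1-\delta$:*

1. *the first $t$ draws of $\mathbf S$ and the first $n$ draws of $\mathbf S'$ lie in $\mathcal X$;*
2. *$N_0\le n$, and $n\le N_i-N_{i-1}\le3n$ for $i=1,\dots,2t$;*
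3. *each of the first $n$ draws $x$ of $\mathbf S'$ satisfies $\operatorname{Leb}\{s<\sigma^*:x\in U_s\}<1$.*

**Proof.** For $s<\sigma^*$, let $\mathcal U_s$ be the set of possible tours that meet $U_s$. For $s\ge\sigma^*$, let it be the set of all tours. Define
$$C_s(z)=\int_0^s\mathbf 1\{z\in\mathcal U_v\}\,dv,\qquad I_s(z)=\mathbf 1\{z\in\mathcal U_{s-},\ C_s(z)<1\}.$$
The process $I$ is predictable, and $\int_0^\infty I_s(z)\,ds=1$ for every $z$. Let $\Pi$ be the multiset of tours $Z_j$, $j\ge1$, with $I_{\sigma_j}(Z_j)=1$.

For measurable $h\ge0$, consider the Poisson exponential martingale
$$\exp\Big(-\sum_{\sigma_j\le s}h(Z_j)I_{\sigma_j}(Z_j)+\lambda\int_0^s\!\!\int(1-e^{-h})I_v\,d\nu\,dv\Big).$$
It is bounded by $e^\lambda$. Letting $s\to\infty$ gives
$$\mathbb E\big[e^{-\sum_{z\in\Pi}h(z)}\,\big|\,Z_0\big]=\exp\Big(-\lambda\int(1-e^{-h})\,d\nu\Big).$$
So $\Pi$ is a Poisson process of intensity $\lambda\nu$, independent of $Z_0$. Form $\mathbf S'$ from $Z_0$, then $\Pi$ in uniformly random order, then fresh independent tours. It has the law of $\mathbf S$.

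The total length of $\Pi$ and each increment $N_i-N_{i-1}$ are compound Poisson with mean $2n$. By Chernoff's bound, each lies in $[n,3n]$ except with probability $2e^{-cn}$. We exclude these failures, the failure of item 1, and the event that one of $Z_0,\dots,Z_t$ is longer than $b$. This costs at most $\delta$. Items 1 and 2 now hold, and the first $n$ draws of $\mathbf S'$ belong to $Z_0$ or to tours in $\Pi$.

The tour $Z_0$ is archived at time $0$ because $x_1$ is a trigger. Now let $Z_j\in\Pi$, so that $C_{\sigma_j}(Z_j)<1$. If $\sigma_j\ge\sigma^*$, item 3 follows at once. Otherwise $Z_j$ meets the test set in force when it begins. That set changes only at triggers, so $Z_j$ contains a trigger. Since $|Z_j|\le b$, the whole tour is archived and never meets the test set again. ∎

From now on we work on this event.

**Lemma 2 (Gains).** *Let $\mathbf A\subset\mathbf A'\subset\mathcal X$ be finite and put $D=K(\mathbf A)-K(\mathbf A')$. Then $g_{\mathbf A}\le0$ on $\mathbf A$. For every finitely supported probability measure $q$ and every $x\in\mathcal X$,*
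$$K(\mathbf A)-\mathrm{KSD}(q)^2\le2\int g_{\mathbf A}\,dq,\tag{1}$$
$$-2\kappa\sqrt D\le g_{\mathbf A'}(x)-g_{\mathbf A}(x)\le\kappa\sqrt D.\tag{2}$$

**Proof.** The first claim is the optimality condition for $\mu_{\mathbf A}$. Inequality (1) is $2\langle\mu,v\rangle\le\|\mu\|^2+\|v\|^2$ with $\mu=\mu_{\mathbf A}$ and $v=\int\varphi\,dq$.

Optimality of $\mu_{\mathbf A'}$ gives $\langle\mu_{\mathbf A'},\mu_{\mathbf A}\rangle\ge K(\mathbf A')$, so $\|\mu_{\mathbf A}-\mu_{\mathbf A'}\|^2\le D$. The difference in (2) equals $-D+\langle\mu_{\mathbf A}-\mu_{\mathbf A'},\varphi(x)\rangle$. Since $0\le D\le\kappa^2$, (2) follows. ∎

A trigger caused by the test set has gain above $\epsilon$ before the update and at most $0$ after it. By (2), it lowers $K$ by at least $\epsilon^2/(4\kappa^2)$.

Write $K_s$ and $g_s$ for the quantities computed at the last trigger up to time $s$.

**Lemma 3 (Recursion).** *Suppose the budget equals $\epsilon$ on $[a,e]\subset[0,\sigma^*)$, where $e=a+1+\ell$ and $\ell>0$. Put $G_s=K_s-\mathrm{OPT}_n^2-2\epsilon$. If $G_e>0$, then*
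$$G_e\le2\kappa\sqrt{G_a}\,\ell^{-3/2}.$$

**Proof.** Let $q^*$ attain $\mathrm{OPT}_n$ and set $w_s=q^*(U_s)$. Lemma 1 gives $\int_0^{\sigma^*}w_s\,ds\le1$.

Fix $s\in[a+1,e]$. By Lemma 1, each atom $x$ of $q^*$ lies outside the test set at some time in $[s-1,s]$. Hence (2) gives
$$g_s(x)\le\epsilon+\kappa\sqrt{K_{s-1}-K_s}.$$
Atoms outside $U_s$ satisfy the stronger bound $g_s(x)\le\epsilon$. Therefore, by (1),
$$G_e\le G_s\le2\kappa\,w_s\sqrt{K_{s-1}-K_s}.$$
Since $K$ is nonincreasing, $\int_{a+1}^e(K_{s-1}-K_s)\,ds\le K_a-K_e\le G_a$. Raise the last display to the power $2/3$, integrate over $[a+1,e]$, and apply Hölder's inequality:
$$\ell\,G_e^{2/3}\le(2\kappa)^{2/3}\Big(\int w_s\,ds\Big)^{2/3}G_a^{1/3}\le(2\kappa)^{2/3}G_a^{1/3}.\qquad∎$$

**Proof of Theorem 1.** We have $N_T\le(3T+1)n\le t$, so $T<\sigma^*$.

We claim that $G_s\le\kappa^2(9/s)^3$ for all $s\in(0,T]$. For $s\le9$ this follows from $G_s\le\kappa^2$. For $s>9$, assume the claim at $s/2$ and apply Lemma 3 with $a=s/2$ and $\ell=s/2-1\ge3s/8$:
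$$G_s\le2\kappa^2\Big(\frac{18}s\Big)^{3/2}\Big(\frac8{3s}\Big)^{3/2}=\frac{2\cdot48^{3/2}\kappa^2}{s^3}\le\frac{729\kappa^2}{s^3}.$$
Induction over dyadic ranges of $s$ proves the claim.

Next let $q^*$ attain $\mathrm{OPT}_{n,T}$. It has at most $T$ atoms, and each spends less than one unit of time in the test set. So at some time $s\le T$ none of them is in it. Then (1) gives $K_s\le\mathrm{OPT}_{n,T}^2+2\epsilon$.

Both bounds persist because $K$ is nonincreasing. The trigger count follows from $0\le K\le\kappa^2$ and the decrease at each trigger. ∎

**Proof of Corollary 1.** We show by induction that $K-\mathrm{OPT}_n^2\le\kappa^28^{-j}$ after stage $j$. For $j=0$ this holds from the first draw.

If the algorithm stops in stage $j$, then $K$ has fallen during that stage by at least
$$512\cdot8^j\epsilon_j^2/(4\kappa^2)=\kappa^28^{-(j-1)}.$$
Thus $K\le\mathrm{OPT}_n^2$, and we are done.

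Otherwise put $\ell=6\cdot2^j$. The stage has at least $3(\ell+2)n$ draws. By item 2 of Lemma 1, its budget is in force on a time interval of length $\ell+1$. Lemma 3 then gives
$$K-\mathrm{OPT}_n^2\le2\epsilon_j+2\kappa^28^{-(j-1)/2}\ell^{-3/2}=\kappa^28^{-j}\Big(\tfrac12+\tfrac2{\sqrt{27}}\Big)\le\kappa^28^{-j}.$$
The total number of triggers is at most $J+512\sum_{j\le J}8^j=O(m)$. ∎

**Proof of Theorem 2.** *Memory.* In step 3 we have $\rho\ge(1+\theta)\gamma$. The unit vector $u$ pointing to the nearest point of $\operatorname{conv}\psi(\mathbf A)$ satisfies $\langle u,\psi\rangle\ge\rho$ on $\mathbf A$. So $\mathcal C$ contains the ball of radius $\beta=\theta\gamma/(2\kappa)$ centered at $(1-\beta)u$.

Each cut preserves $\mathcal C$ and multiplies the ellipsoid's volume by at most $e^{-1/(2r+2)}$ (Grötschel et al., 1988). At a fixed level $\mathcal C$ only shrinks. Each level therefore has at most $2r(r+1)\log\frac{2\kappa}{\theta\eta}$ cuts. There are $O(\theta^{-1}\log(2\kappa/\eta))$ levels, and every trigger after the first causes a cut or a change of level. This gives the memory bound.

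*Accuracy.* Step 2 maintains $\rho\le(1+\theta)^2\gamma$, and $\mathrm{KSD}(q_{\mathbf D})\le\rho+\eta$. It suffices to show that the final level is at most $\max\{\eta,\mathrm{OPT}_n\}$. This is clear if the algorithm stops in step 2.

Otherwise $r+1<\sigma^*$. By Carathéodory's theorem, some measure $q^*$ on at most $r+1$ of the first $n$ draws of $\mathbf S'$ has $\|\int\psi\,dq^*\|\le\mathrm{OPT}_n$. By Lemma 1, at some time none of its atoms is in the test set. At that time
$$\gamma\le\Big\langle y,\int\psi\,dq^*\Big\rangle\le\mathrm{OPT}_n.\qquad∎$$

**Proof of Corollary 2.** Write $k(x,y)=\int e^{i\omega\cdot(x-y)}\Lambda(\omega)\,d\omega$. For both kernels, $\int(1+\|\omega\|)^2e^{\|\omega\|/2}\Lambda<\infty$; for the IMQ kernel see (4) below. The features are represented isometrically by
$$\omega\mapsto(\nabla\log p(x)+i\omega)e^{i\omega\cdot x}$$
in the real Hilbert space $L^2(\Lambda;\mathbb C^d)$.

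Let $\mathcal X$ be the ball of radius $R$, and cover it by $O(R^d)$ balls of radius $1/8$. In the ball centered at $x_0$, replace $e^{i\omega\cdot(x-x_0)}$ by its Taylor polynomial of degree $j-1$. The error is at most
$$(\|\omega\|/8)^j/j!\le2^{-j}e^{\|\omega\|/4}.$$
So all features on $\mathcal X$ lie within $O(\kappa2^{-j})$ of a subspace of dimension $O(R^dj^d)$.

Take $R$ to be a large multiple of $\log n$, so that $\kappa=\mathrm{polylog}\,n$. Take $\eta=n^{-A}/5$, $\theta=1/\log n$ and $b=\lceil\log^2n\rceil$. Then $r=O(\log^{2d}n)$ and $\delta\to0$, and Theorem 2 applies. ∎

## B Proof of Theorem 3

We hide a cycle of $m+1$ vectors with sum zero among decoys. The algorithm can recognize an edge of the cycle only after it knows a neighboring edge.

**Construction.** Let $v_0,\dots,v_m$ be independent and uniform on $\{\pm D^{-1/2}\}^D$. Here $D=\lceil Cm^4\log n\rceil$ for a large absolute constant $C$. The *special* vectors in $\mathbb R^{1+D}$ are
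$$z_0=(-1,\,v_0-v_m),\qquad z_i=(1/m,\,v_i-v_{i-1})\quad(1\le i\le m).$$
A *decoy* is a vector $(1/m,\,v'-v)$ with fresh uniform endpoints $v,v'$.

Put $\pi=\log(20(m+1))/n$. Given the vertices, each draw is $\sigma z$, where $z$ equals each special vector with probability $\pi$ and is otherwise a decoy. We prove item 2 on average over the vertices. It then holds for some fixed choice of them.

The target is $N(0,\sigma^2I)$, and $\mathcal X=\{\sigma z:\|z\|^2\le5\}$. As $\sigma\to0$,
$$\sigma^2k_0(\sigma z,\sigma z')\to z\cdot z'\quad\text{uniformly for }\|z\|^2,\|z'\|^2\le5.\tag{3}$$
Indeed, the score is $-z/\sigma$, while $k\to1$, $\nabla k=O(\sigma)$, and the second derivatives of $k$ are bounded. Take $\sigma$ small and $\kappa^2=6/\sigma^2$.

All special vectors occur among $n$ draws with probability at least $1-(m+1)e^{-\pi n}=0.95$. They sum to zero, so (3) gives item 1.

**The middle edge is needed.** Let $j=\lceil m/2\rceil$. By Hoeffding's inequality, the following holds with probability at least $0.99$. Each $v_i$ has inner product at most $1/(4m(m+1))$ in absolute value with every other vertex and every decoy endpoint in the stream. On this event put
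$$y=\Big(1,\ \sum_{i<j}v_i-\sum_{i\ge j}v_i\Big).$$
Then $\|y\|^2\le2m$. Moreover $y\cdot z\ge1/(2m)$ for every decoy in the stream and every special vector other than $z_j$. Any convex combination of these vectors thus has squared norm at least $1/(8m^3)$. By (3), a valid output that omits $\sigma z_j$ has $\mathrm{KSD}^2\ge\kappa^2/(60m^3)$.

**Revealed vertices.** Split the stream into blocks of length $B=\lfloor1/(\pi m^3)\rfloor$. Pad it with ignored draws so that $B$ divides $t$. We still have $\pi t\le m/200$. The probability that some block contains two special draws is at most
$$(t/B)\,((m+1)\pi B)^2/2\le0.01 .$$

Call $v_0$ and $v_m$ *revealed*, and scan the stream in order. A special draw with a revealed endpoint reveals its other endpoint. A special draw with no revealed endpoint is called *early*.

At any time, at most two special vectors can reveal a new vertex. The expected number of new revelations is therefore at most $2\pi t\le m/100$. Reaching $v_{j-1}$ or $v_j$ takes at least $m/4$ of them, so it has probability at most $0.04$.

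Condition on the special labels occurring in each block, and assume that neither exceptional event occurs. The positions of the special draws within their blocks are still independent and uniform.

**Early draws can be replaced.** Replace the early draws by decoys one at a time, from first to last. Consider one replacement, and let $Y$ be the pair of endpoints of that draw. Let $R$ consist of the seed, the other vertices, and the state entering its block. All previous early draws have been replaced, so $R$ is independent of $Y$.

Let $W$ be the state obtained by feeding the algorithm a block of decoys with endpoint pairs $Y_1,\dots,Y_B$. Let $I$ be an independent uniform index. Consider the triple formed by $R$, $Y$ and the state leaving the block.

- Before the replacement it has the law of $(R,Y_I,W)$.
- After the replacement it has the law of $(R,Y',W)$, with $Y'$ an independent uniform pair.

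Because the $Y_i$ are independent of each other and of $R$, mutual information satisfies
$$\frac1B\sum_{i=1}^B\mathrm I(Y_i;R,W)\le\frac1B\,\mathrm I(Y_1,\dots,Y_B;W\mid R)\le\frac{n}{m^8B}\le m^{-4}.$$
By Pinsker's inequality, the two laws are within $m^{-2}$ in total variation. The vertices, seed and final state are obtained from the triple by the same random map in both experiments, so the same bound holds for them.

The expected number of special draws is at most $(m+1)\pi t\le m^2/100$. Averaged over the labels, all replacements together cost at most $0.01$ in total variation.

After the replacements, the output is independent of $(v_{j-1},v_j)$. An output with at most $t$ points then contains $\sigma z_j$ with probability at most $t2^{-D}\le0.01$. The exceptional probabilities sum to $0.08$, which proves item 2. ∎

## C Proof of Theorem 4

A positive rule that is accurate up to frequency $2\Omega$ integrates the squares of functions of frequency $\Omega$, and so controls those functions stably. This halving of the frequency produces the square root.

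In this appendix $X\lesssim Y$ means $X\le e^{O(L^{3/4})}Y$, and $\beta=L^{1/4}$. All constants may depend on $d$, $A$ and the target.

Writing the IMQ kernel as a mixture of Gaussians shows that its spectral density is radially decreasing and satisfies
$$\Lambda(\omega)\propto\int_0^\infty v^{-(d+1)/2}e^{-v-\|\omega\|^2/(4v)}\,dv\asymp\|\omega\|^{-d/2}e^{-\|\omega\|}\qquad(\|\omega\|\ge1).\tag{4}$$
The squared RKHS norm is a constant multiple of $\int|\hat u|^2/\Lambda$. We use three consequences.

- **(F1)** If $\|u\|\le1$, then $\mathcal Tu$ is holomorphic on $\|\operatorname{Im}z\|\le\frac12-\frac1L$, and $|\mathcal Tu(z)|\lesssim1+\|z\|$ there. This follows from Cauchy–Schwarz in the Fourier integral for $u$.
- **(F2)** If $F$ is holomorphic with Gaussian decay on $\|\operatorname{Im}z\|\le\tau$, then $|\hat F(\omega)|\le e^{-\tau\|\omega\|}\sup_{\|y\|\le\tau}\|F(\cdot+iy)\|_{L^1}$. This follows by shifting the contour.
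- **(F3)** If $u$ satisfies the hypothesis of (F2) with $\tau=\frac12+\frac1L$, then $\|u\|\lesssim\sup_{\|y\|\le\tau}\|u(\cdot+iy)\|_{L^1}$. This follows from (F2) and (4).

Say that $h$ has *type* $\Omega$ if its spectrum lies in the ball of radius $\Omega$. Bernstein's inequality then bounds each first derivative at $x+iy$ by $\Omega e^{\Omega\|y\|}\|h\|_\infty$.

For $\|x_0\|\le A\sqrt L$, define the window
$$W(x)=e^{-\beta\|x-x_0\|^2}\,p(x_0)/p(x).$$
The assumption on the score gives $|\log p(x_0+z)-\log p(x_0)|\le C(\sqrt L\|z\|+\|z\|^2)$ in the tube. Hence
$$|W(x+iy)|\lesssim e^{-\beta\|x-x_0\|^2/2}\qquad\big(\|y\|\le\tfrac12+\tfrac1L\big).$$
Also $W\gtrsim1$ at real points within constant distance of $x_0$.

**Lemma 4 (Local Quadrature).** *Let $h$ be real of type $\Omega\le2L$ with $|h|\le1$. Let $\bar h$ be its mean under $N(x_0,I/(2\beta))$. For every finitely supported probability measure $q$,*
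$$\Big|\int(h-\bar h)W\,dq\Big|\lesssim e^{\Omega/2}\,\mathrm{KSD}(q).$$

**Proof.** Take $x_0$ as the origin and let $\xi\sim N(0,I/(2\beta))$. Put
$$v(x)=-\frac1{2\beta}\int_0^1\mathbb E\,\nabla h\big(\rho x+\sqrt{1-\rho^2}\,\xi\big)\,d\rho .$$
This is the Ornstein–Uhlenbeck solution of $\operatorname{div}v-2\beta x\cdot v=h-\bar h$ (Barbour, 1990). Therefore
$$\mathcal T(Wv)=p^{-1}\operatorname{div}(pWv)=(h-\bar h)W .$$
By Bernstein's inequality, $v$ is entire and $\|v(x+iy)\|\lesssim e^{\Omega\|y\|}$. So (F3) gives $\|Wv\|\lesssim e^{\Omega/2}$. ∎

**Lemma 5 (Sampling Inequality).** *Let $q$ be finitely supported in the ball of radius $A\sqrt L$, with $\mathrm{KSD}(q)\le\Delta$. Let $f=\mathcal Tu-\gamma$, where $\|u\|\le1$ and $|\gamma|\lesssim1$. Let $f^*(x)$ be the supremum of $\|\nabla f\|+\|\nabla^2f\|$ within distance $1/2$ of $x$. Then*
$$\int f^*\,dq\lesssim\int|f|\,dq+\sqrt\Delta\,e^{L^{7/8}/2}.$$

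**Proof.** Cover the ball by $O(L^{d/2})$ balls of radius $1/2$ centered in it. Fix one, with center $x_0$, and put $w=\int W\,dq$. Then $w\lesssim1$, and this ball has $q$-mass $\lesssim w$. If $w\le\sqrt\Delta$, its contribution is $\lesssim\sqrt\Delta$ by (F1) and Cauchy's estimates.

Otherwise set $\Omega=\log(w/\Delta)-L^{7/8}$, which lies in $[L/3,L]$. Let
$$F(x)=f(x)e^{-\beta^2\|x-x_0\|^2},$$
and let $F_\Omega$ be its Fourier truncation to $\|\omega\|\le\Omega$. By (F1) and (F2),
$$E:=\|F-F_\Omega\|_{C^2}\lesssim e^{-\Omega/2}.$$
Put $H=\|F_\Omega\|_\infty$. We claim that
$$wH\lesssim\int|f|\,dq+wE+\Delta.\tag{5}$$

This is clear if $H\le\max\{2E,\Delta\}$. Otherwise let $|F_\Omega|$ attain its maximum at $x_1$. Then $|F(x_1)|\ge\Delta/2$, which forces $\beta^2\|x_1-x_0\|^2\le2L$. By Bernstein's inequality, $|F_\Omega|\ge H/2$ within distance $1/(2\Omega)$ of $x_1$. The density of $N(x_0,I/(2\beta))$ is $\gtrsim1$ there. So $h=(F_\Omega/H)^2$ satisfies $\bar h\gtrsim1$.

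The function $h$ has type $2\Omega$. The error in Lemma 4 is therefore $\lesssim e^\Omega\Delta=we^{-L^{7/8}}$, which is $o(\bar hw)$. Hence $\int hW\,dq\gtrsim w$. Since $Hh\le|F_\Omega|\le|f|+E$ and $W\lesssim1$, this proves (5).

On our ball, $f^*\lesssim\|F\|_{C^2}\lesssim H+E$, again by Bernstein's inequality. Also $wE\lesssim\sqrt{w\Delta}\,e^{L^{7/8}/2}$. Applying (5) and summing over the balls proves the lemma. ∎

**Proof of (a).** Let $\mathbf A$ be the retained set and $\gamma=\sqrt{K(\mathbf A)}$. Note that $\gamma\lesssim1$. We may assume $\gamma>\Delta$.

Put $u=\mu_{\mathbf A}/\gamma$ and $f=\mathcal Tu-\gamma$. Then $f\ge0$ on $\mathbf A$. Let $q$ attain $\mathrm{OPT}$, and put $J=\int\max\{-f,0\}\,dq$. Since $\int f\,dq\le\Delta-\gamma<0$,
$$\gamma-\Delta\le J,\qquad\int|f|\,dq\le2J .$$

Every draw is within $\eta=e^{-L^{7/8}}$ of a point of $\mathbf A$. So $J\le\eta\int f^*dq$, and Lemma 5 gives
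$$J\lesssim\eta\big(J+\sqrt\Delta\,e^{L^{7/8}/2}\big).$$
Absorbing the first term on the right yields
$$\gamma-\Delta\lesssim\eta\sqrt\Delta\,e^{L^{7/8}/2}.$$
Hence $\gamma\le\sqrt\Delta$ for small $\Delta$.

In the one-dimensional variant, each draw lies between two retained points at distance at most $\Delta^\alpha$ from each other. Linear interpolation gives $J\le\Delta^{2\alpha}\int f^*dq$. The same argument applies with $\eta=\Delta^{2\alpha}$. ∎

**Proof of (b).** Define $\tau$ by $\pi/\tau=L+L^{7/8}$. Let $N\le1/\Delta$ be an integer, and put $a_j=j\tau/(4N)$ for $j=1,\dots,N$. Let $\Gamma_j$ be the part of the lattice $a_je_1+\tau\mathbb Z^d$ in the ball of radius $R=2\sqrt L$. Let $P_j\subset\Gamma_j$ consist of the points whose first coordinate $x^{(1)}$ equals $a_j$.

Given $\mathcal J\subset\{1,\dots,N\}$ and an index $j$, the stream first lists $P_i$ for all $i\in\mathcal J$. It then lists $\Gamma_j\setminus P_j$.

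*If $j\in\mathcal J$, the stream is admissible.* For $\|u\|\le1$, the function $F=p\,\mathcal Tu$ has integral zero. By (F1) and (F2), $|\hat F(\omega)|\lesssim e^{-(1/2-1/L)\|\omega\|}$. Poisson summation and the Gaussian tail bound give
$$\Big|\tau^d\sum_{x\in\Gamma_j}F(x)\Big|\lesssim e^{-\pi/\tau}+e^{-R^2/2}.$$
Also $\tau^d\sum_{x\in\Gamma_j}p(x)\to1$. Weights proportional to $p$ on $\Gamma_j$ therefore have $\mathrm{KSD}\le\Delta$.

*An accurate output must meet $P_j$.* Let $q$ be a valid output that avoids $P_j$ and has $\mathrm{KSD}(q)\le\sqrt\Delta$. Take $x_0=0$.

We first bound $\int W\,dq$ from below. The field $u=-xe^{-\|x\|^2/R^2}$ has $\|u\|\lesssim1$ by (F3). On the stream, $\mathcal Tu\ge1/e$ where $\|x\|^2\ge d+1$, and $\mathcal Tu\ge-d$ elsewhere. Since $\int\mathcal Tu\,dq=o(1)$, the measure $q$ gives mass at least a constant to $\{\|x\|^2<d+1\}$. So $\int W\,dq\gtrsim1$.

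Now write $v=x^{(1)}-a_j$ and $\eta=\sin^2(\tau/(4N))$, and consider
$$h(x)=\frac{\sin(\pi v/\tau)}{\pi v/\tau}\,\big(\sin^2v-\eta\big).$$
This function has type $\pi/\tau+2$ and satisfies $|h|\le1$. It vanishes on $\Gamma_j\setminus P_j$. It is nonnegative on $P_i$ for $i\ne j$, where $\tau/(4N)\le|v|\le\tau/4$. Thus $\int hW\,dq\ge0$.

Let $\chi(v)$ be $\sin^2v-\eta$ times the $N(0,1/(2\beta))$ density at $a_j+v$. By Plancherel's theorem, $\bar h$ equals $\tau$ times the value at $0$ of the Fourier truncation of $\chi$ to $[-\pi/\tau,\pi/\tau]$. Hence
$$\bar h=\tau\chi(0)+O(e^{-cL^2/\beta}),$$
and so $-\bar h\gtrsim N^{-2}$. Lemma 4 now gives
$$\mathrm{KSD}(q)\gtrsim N^{-2}e^{-\pi/(2\tau)}=N^{-2}\Delta^{1/2+o(1)}.\tag{6}$$

*Reduction.* In the index problem, one player holds $\mathcal J$ and sends a single message to another, who holds $j$. Deciding whether $j\in\mathcal J$ with probability $2/3$ requires $\Omega(N)$ bits, even with shared randomness (Kremer et al., 1999).

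Suppose an $M$-bit algorithm as in (b) exists. Take $N=\lceil C(M+L)\rceil$ with $C$ large. The first player runs the algorithm on the sets $P_i$ and sends the state and time index, using $M+O(L)$ bits. The second player finishes the stream and answers yes exactly when the output meets $P_j$.

If $j\notin\mathcal J$, a valid output cannot meet $P_j$. If $j\in\mathcal J$, then (6) and $\gamma>1/2+2\alpha$ show that a valid output with $\mathrm{KSD}\le\Delta^\gamma$ must meet it. This contradicts the communication bound once $C$ is large. ∎
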